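# Nash Equilibrium Seeking in N-Cluster Games with Purely Local Constant Step-Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nash equilibrium seeking algorithms with "uncoordinated" constant step-sizes allow the players to use different values, but only below a threshold that depends on the whole game. This work shows that the global threshold can be removed, and determines the price. Suppose cluster $i$ has $n_i$ agents, its gradient depends on $d_i$ clusters, and the corresponding Lipschitz constants sum to $L_i$. We give a gradient-free algorithm in which this cluster may use any step-size up to order $a(d_i)/(n_i^3L_i)$, where $a$ is a fixed nonincreasing summable sequence. The actions converge linearly to the exact equilibrium of every strongly monotone game. Conversely, for every linear constant-step method, summability of $a$ is necessary for a game-independent stability bound, and the choice $a(d)=32/(d\ln d)$ already permits exponential divergence. When a common bound $d_i\le d$ is known, the threshold is $\Theta(1/(dL_i))$.

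## I. Introduction

In an $N$-cluster game [1], the agents of each cluster jointly minimize the average of their costs, while the clusters compete. Competitors have little reason to disclose their costs to one another or to agree on a tuning. Each cluster should therefore be able to set the step-size of a Nash equilibrium (NE) seeking algorithm from its own data.

Pang and Hu [2] took a step in this direction by extending their gradient-free method [3] to cluster-dependent constant step-sizes. They proved linear convergence up to a mean-square error $\mathcal O(\alpha_{\max})+\mathcal O(\mu)$, where $\mu$ is a smoothing parameter. However, the step-sizes must be nearly equal. The largest must also lie below a threshold involving the monotonicity constant, a common Lipschitz constant, and the sizes and graphs of all clusters. Global constants likewise enter the constant-step results in [4]–[6]. Another gradient-free method for cluster games appears in [7].

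Local constant step-sizes are available for distributed optimization [8] and for bilinearly coupled saddle-point problems [9]. In those problems, the influence of $k$ on $i$ has the same size as the influence of $i$ on $k$, so the Schur test can be evaluated locally. In a general game, a cluster can bound its own row of the Jacobian, but its column consists of its competitors' data. Adaptive methods avoid tuning in a different way. The player-wise rule of [10] converges without prior knowledge, but its step-sizes vary and no linear rate is established there. Recent rules for monotone variational inequalities [11], [12] compute one common step-size from the whole game mapping.

*Contributions:*

1. We prove that a monotone mapping can be diagonally preconditioned from row data alone (Theorem 1).
2. We obtain a gradient-free algorithm that converges linearly to the exact NE when each cluster chooses a constant step-size from its own data (Theorem 2). The choice does not involve $N$, the monotonicity constant, or any parameter of another cluster. To our knowledge, no such rule was known for general strongly monotone games, even with exact gradients.
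3. We prove a converse for all linear constant-step methods (Theorem 3). It characterizes the rules that give uniform stability. It also shows that the absence of a common degree bound costs a logarithmic factor.

The algorithm combines optimism [13], delay compensation [14] and the SEGA estimator [15]. Its analysis follows the pattern of variation-based regret bounds [16]. Theorem 1 uses a coloring argument of the kind familiar in domain decomposition [17]. The converse draws on string instability [18], Blaschke–Potapov products [19], the recycling of linear amplification through a nonlinearity [20], and counterexamples built around prescribed orbits [21].

*Notations:* We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_k$ for coordinate vectors, and $\mathrm i$ for the imaginary unit. For a sequence, $\Delta x_t=x_t-x_{t-1}$. Given step-sizes $\alpha^i>0$, let $\alpha_{\min}=\min_i\alpha^i$ and $\|x\|_\alpha^2=\sum_i\|x^i\|^2/\alpha^i$.

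## II. Problem Statement

### A. Problem Formulation

Cluster $i\in\{1,\dots,N\}$ has $n_i$ agents. Agent $j$ controls the $j$-th entry of $x^i\in\mathbb R^{n_i}$ and has a cost $f^i_j(x)$, where $x=(x^1,\dots,x^N)$. The cluster cost is $f^i=n_i^{-1}\sum_jf^i_j$. A point $x^*$ is an NE if $x^{i*}$ minimizes $f^i(\cdot,x^{-i*})$ for every $i$.

We use the information model of [2]. In each round, an agent may evaluate its own cost at two points near the current joint action. It may also send messages along a fixed digraph $\mathcal G_i$ inside its cluster.

**Assumption 1.** Each $\mathcal G_i$ is strongly connected.

**Assumption 2.** The gradients $\Phi^i=\nabla_{x^i}f^i$ exist, and cluster $i$ knows constants $L_{ik}\ge0$ such that
$$\|\Phi^i(x)-\Phi^i(y)\|\le\sum_kL_{ik}\|x^k-y^k\|\quad\text{for all }x,y.$$

Put
$$L_i=\sum_kL_{ik},\qquad \mathcal N_i=\{i\}\cup\{k:L_{ik}>0\},\qquad d_i=|\mathcal N_i|.$$
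The *degree* $d_i$ counts the clusters that influence $i$. The number of clusters influenced by $i$ is unrestricted and unknown to $i$.

**Assumption 3.** For some $\chi>0$, the mapping $\Phi=(\Phi^1,\dots,\Phi^N)$ satisfies $\langle\Phi(x)-\Phi(y),x-y\rangle\ge\chi\|x-y\|^2$ for all $x,y$.

These assumptions cover all games considered in [2]. They imply that the NE is unique, that $\Phi(x^*)=0$, and that $\chi\le L_{ii}$ for all $i$.

### B. Preliminaries

A *profile* is a nonincreasing function $a:\{1,2,\dots\}\to[0,\infty)$. It is *normalized* if $\sum_da(d)\le1$, which implies $a(d)\le1/d$. For a normalized profile with all $a(d_i)>0$, define the local weights
$$W_i=L_i+\frac{10L_{ii}}{a(d_i)}.\tag{1}$$
The profile is fixed independently of the game. One normalized choice is $a(d)=1/(2d\log_2^2(2d))$.

For the converse, it suffices to consider one-agent clusters with exact gradients. A *linear method* is an iteration
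$$x^i_t=x^i_0-\alpha^i\sum_{s=1}^t\kappa_s\Phi^i(x_{t-s}),\tag{2}$$
where the real coefficients $\kappa_s$ tend to $1$ and $H(\zeta)=\sum_{s\ge1}\kappa_s\zeta^{-s}$ is rational. Examples are gradient play ($\kappa_s=1$), optimistic gradient play ($\kappa_1=2$, and $\kappa_s=1$ otherwise), momentum ($\kappa_s=1-\beta^s$ with $|\beta|<1$), and their delayed versions.

**Definition 1.** Fix a linear method and a profile $a$. Consider all games with one-agent clusters satisfying Assumptions 2 and 3, all step-sizes
$$0<\alpha^i\le a(d_i)/L_i,\tag{3}$$
and all initial points. The profile is *safe* if every resulting trajectory is bounded. It is *uniformly safe* if a single constant $C$ gives $\sup_t\|x_t-x^*\|_\alpha\le C\|x_0-x^*\|_\alpha$ in all these cases.

## III. NE Seeking Algorithm with Local Step-Sizes

### A. Algorithm

Cluster $i$ chooses a step-size $\alpha^i$, deterministic radii $\mu^i_t>0$, and an integer $\tau_i$ with $\operatorname{diam}\mathcal G_i\le\tau_i\le n_i-1$. Set $\eta^i=6n_i\alpha^i$. Define $g^i_t\in\mathbb R^{n_i}$ by
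$$[g^i_t]_k=\frac1{n_i}\sum_{j=1}^{n_i}\frac{f^i_j(x^i_t+\mu^i_te_k,x^{-i}_t)-f^i_j(x^i_t-\mu^i_te_k,x^{-i}_t)}{2\mu^i_t}.\tag{4}$$
Only one entry is measured in each round. Its index $k$ is uniform, independent across rounds and clusters, and drawn from a seed shared inside the cluster. Let $P^i_t=e_ke_k^\top$. The update laws are
$$\begin{aligned}
\varphi^i_{t+1}&=\varphi^i_t+P^i_t(g^i_t-\varphi^i_t),\\
z^i_{t+1}&=z^i_t-\alpha^i\big[\varphi^i_t+n_iP^i_t(g^i_t-\varphi^i_t)\big],\\
x^i_t&=z^i_{t-\tau_i}-\eta^i\varphi^i_{t-\tau_i},
\end{aligned}\tag{5}$$
with $z^i_t=x^i_0$ and $\varphi^i_t=0$ for $t\le0$.

Each agent computes its own summand in (4) from two cost values. In every round it forwards the newest summand it holds from each member of the cluster, which is $n_i$ numbers. The average is then known throughout the cluster after $\tau_i$ rounds. Hence agent $j$ can compute the $j$-th entries in (5) by the time they are needed.

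### B. Main Results

**Theorem 1.** Let $\Phi$ be monotone (that is, allow $\chi=0$) and satisfy Assumption 2. With the weights (1),
$$\sum_i\frac{\|\Phi^i(x)-\Phi^i(y)\|^2}{W_i}\le\sum_iW_i\|x^i-y^i\|^2\quad\text{for all }x,y.$$

**Theorem 2.** Suppose Assumptions 1–3 hold, and each cluster chooses
$$0<\alpha^i\le\frac1{120\,n_i^3W_i}.\tag{6}$$
Let $\theta=1+\chi\alpha_{\min}/2$. Then (5) satisfies, for all $t\ge0$,
$$\mathbb E\|x_t-x^*\|_\alpha^2\le120\Big(\theta^{-t}\|x_0-x^*\|_\alpha^2+\frac1\chi\sum_{s=0}^{t-1}\theta^{s-t}\sum_in_i(L_{ii}\mu^i_s)^2\Big).$$

*Remark 1.* If each cluster lets its radius decay at any geometric rate of its own choosing, the actions converge linearly to $x^*$ in mean square. Constant radii at most $\mu$ leave an error $\mathcal O(\mu^2)$, with no additive $\mathcal O(\alpha_{\max})$ term. The ratios between the step-sizes are unrestricted.

**Theorem 3.** For every linear method and every profile $a$, the following hold.

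1. If $\sum_da(d)=\infty$, then $a$ is not uniformly safe.
2. If $a(d)\ge32/(d\ln d)$ for all large $d$, then $a$ is not safe.
3. There is a constant $C_H$, depending only on the method, with the following property. If $a(d)\ge C_H/d$ for some $d\ge C_H$, then $a$ is not safe, even on games with all degrees at most $d$.

In parts 2 and 3, some trajectory diverges exponentially.

*Remark 2.* With $n_i=1$ and exact derivatives ($\mu^i_t=0$), algorithm (5) is the linear method with $\kappa_1=7$ and $\kappa_s=1$ otherwise. Since $W_i\le11L_i/a(d_i)$, Theorem 2 shows that $a/1320$ is uniformly safe for every normalized $a$. This has three consequences.

- A profile has a positive multiple that is uniformly safe for some linear method **if and only if it is summable**.
- Under a common bound $d_i\le d$, the largest safe value of $\alpha^iL_i$ for (5) is $\Theta(1/d)$. For sufficiency, take the profile equal to $1/d$ up to $d$ and zero afterwards.
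- Without a common bound, no profile $c/d$ with $c>0$ is safe, while a profile of order $1/(d\ln d\,(\ln\ln d)^2)$ is.

*Remark 3.* Theorem 1 also covers merely monotone games with closed convex action sets. In the variables $x^i/\sqrt{\alpha^i}$, the mapping $(\sqrt{\alpha^i}\Phi^i)_i$ is monotone with Lipschitz constant at most $\max_i\alpha^iW_i$. By [22], the projected extragradient method with step-sizes $\alpha^i<1/W_i$ converges whenever an NE exists. When all $L_{ii}=0$, this is the row-sum rule of [9].

*Remark 4.* The divergence in Theorem 3 cannot be detected on quadratic games. If $\Phi$ is affine with matrix $J$, the eigenvalues of $\operatorname{diag}(\alpha^i)J$ have positive real part and modulus at most $\max_i\alpha^iL_i$. Optimistic gradient play then converges whenever all $\alpha^iL_i<1/2$, by [23] applied to each eigenvalue. No degree factor is needed in that case.

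## IV. Convergence Analysis

### A. Proof of Theorem 1

Call distinct clusters $i,k$ adjacent if $k\in\mathcal N_i$ or $i\in\mathcal N_k$.

**Lemma 1.** This graph has a proper coloring by positive integers with $c(i)\le2d_i-1$.

*Proof:* A vertex set $A$ spans at most $\sum_{i\in A}(d_i-1)$ edges. Hence every nonempty $A$ contains a vertex $i$ with at most $2(d_i-1)$ neighbors in $A$. Remove it, color the rest by induction, and give it a free color from $\{1,\dots,2d_i-1\}$. ∎

Since $\Phi$ is Lipschitz, it suffices to bound its Jacobian $J$ at points of differentiability. There $\|J_{ik}\|\le L_{ik}$. Monotonicity gives a factorization $(J+J^\top)/2=V^\top V$, where $V=[V_1,\dots,V_N]$ and $\|V_i\|^2\le L_{ii}$. Distinct clusters of the same color satisfy $V_i^\top V_k=0$.

Fix $x,y$. Put $p_i=V_ix^i$, $q_i=V_iy^i$, and
$$|x|_L^2=\sum_iL_i\|x^i\|^2,\qquad |x|_a^2=\sum_i\frac{L_{ii}}{a(d_i)}\|x^i\|^2.$$
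We have
$$y^{i\top}J_{ik}x^k=2\langle q_i,p_k\rangle-x^{k\top}J_{ki}y^i.\tag{7}$$
Let $U(y,x)=\sum_{c(i)<c(k)}y^{i\top}J_{ik}x^k$. Applying (7) to the pairs with $c(i)>c(k)$ gives
$$y^\top Jx=\sum_iy^{i\top}J_{ii}x^i+U(y,x)-U(x,y)+2\sum_{c(i)>c(k)}\langle q_i,p_k\rangle.\tag{8}$$

To bound the last term, let $\pi_c=a(\lceil(c+1)/2\rceil)$. Then $\sum_c\pi_c\le2$ and $\pi_{c(i)}\ge a(d_i)$. Orthogonality within each color and the Cauchy–Schwarz inequality yield
$$\sum_c\Big\|\sum_{c(k)=c}p_k\Big\|\le\sqrt2\Big(\sum_k\frac{\|p_k\|^2}{\pi_{c(k)}}\Big)^{1/2}\le\sqrt2\,|x|_a.$$
The same holds for $q$ and $y$. Thus the last term of (8) is at most $4|x|_a|y|_a$ in absolute value.

A term of $U(y,x)$ vanishes unless $k\in\mathcal N_i$. Using either the direct bound or (7), it satisfies
$$|y^{i\top}J_{ik}x^k|\le\min(L_{ik},L_{ki})\|y^i\|\|x^k\|+2|\langle q_i,p_k\rangle|.\tag{9}$$
The diagonal terms of (8), together with the first parts of (9) for both $U(y,x)$ and $U(x,y)$, sum to at most
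$$\sum_{i,k}\min(L_{ik},L_{ki})\|y^i\|\|x^k\|\le|x|_L|y|_L.$$

For the second parts, let $\Pi_i$ be the orthogonal projection onto the range of $V_i$. Bessel's inequality in each color gives $\sum_{i:\,c(i)<c(k)}\|\Pi_ip_k\|^2\le2d_k\|p_k\|^2$. Since $d_i\le1/a(d_i)$,
$$\sum_i\sum_{\substack{k\in\mathcal N_i\\c(i)<c(k)}}\|q_i\|\|\Pi_ip_k\|\le\Big(\sum_id_i\|q_i\|^2\Big)^{1/2}\Big(\sum_k2d_k\|p_k\|^2\Big)^{1/2}\le\sqrt2\,|x|_a|y|_a.$$
The same estimate applies to $U(x,y)$. As $4+4\sqrt2<10$, we conclude that
$$|y^\top Jx|\le|x|_L|y|_L+10|x|_a|y|_a\le\Big(\sum_iW_i\|x^i\|^2\Big)^{1/2}\Big(\sum_iW_i\|y^i\|^2\Big)^{1/2}.$$
This is the required bound on $J$. ∎

### B. Auxiliary Analysis

Fix a horizon $T\ge0$. For a random sequence $\xi$, define
$$[\![\xi]\!]=\Big(\sum_{t=0}^T\theta^t\,\mathbb E\|\xi_t\|^2\Big)^{1/2}.$$
In this subsection we fix a cluster, drop its index, and write $m=n_i$. Put $g_t=0$ and $x_t=x_0$ for $t<0$.

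From (6) and $W\ge11\chi$, we obtain
$$\eta m^2W\le\tfrac1{20},\qquad \chi\eta\le\tfrac1{220},\qquad \theta\le1+\tfrac1{2640m}.\tag{10}$$
In particular, if a sequence vanishes at negative times, delaying it by at most $m$ steps multiplies its norm by at most $1.2$. Let
$$G=[\![g]\!],\qquad R=m[\![\Delta g]\!],\qquad Z_t=\mathbb E\|z_t-x^*\|^2.$$

**Lemma 2.** Each cluster satisfies:

1. $[\![\Delta x]\!]\le\eta(G/5+6R)$.
2. $\theta^T\mathbb E\|x_{T+1}-z_{T+1}\|^2\le15\alpha\eta(G^2+R^2)$.
3. $\displaystyle\frac{\theta^TZ_{T+1}-Z_0}{2\alpha}+\sum_{t=0}^T\theta^t\mathbb E\langle g_t,x_t-x^*\rangle\le\frac\chi2[\![x-x^*]\!]^2-0.4\eta G^2+47\eta R^2.$

*Proof:* The tracking error $r_t=g_t-\varphi_t$ obeys $r_t=\Delta g_t+(I-P_{t-1})r_{t-1}$. Since $P_t$ is independent of $r_t$,
$$[\![r]\!]\le[\![\Delta g]\!]+\sqrt{\theta(1-1/m)}\,[\![r]\!].$$
The square root is at most $1-1/(3m)$, so $[\![r]\!]\le3R$.

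Write $z_{t+1}=z_t-\alpha(g_t+\xi_t)$, where $\xi_t=(mP_t-I)r_t$. The $\xi_t$ are martingale differences, and $[\![\xi]\!]^2=(m-1)[\![r]\!]^2\le9mR^2$.

For 1), the sequence $-\Delta x$ is $\alpha(g+\xi)+\eta Pr$ delayed by $\tau+1\le m$ steps. Its norm is therefore at most $1.2(\alpha G+3\alpha\sqrt mR+3\eta R)$. Substituting $\eta=6m\alpha$ gives the claim.

For 2), we use
$$x_t-z_t=\alpha\sum_{s=1}^\tau g_{t-s}+\alpha\sum_{s=1}^\tau\xi_{t-s}-\eta\varphi_{t-\tau}.\tag{11}$$
The identity $\mathbb E\|\varphi_{t+1}\|^2=(1-1/m)\mathbb E\|\varphi_t\|^2+\mathbb E\|g_t\|^2/m$ gives $\theta^t\mathbb E\|\varphi_{t+1}\|^2\le G^2/m$ for $t\le T$. At $t=T+1$, the mean squares of the three terms in (11), multiplied by $\theta^T$, are thus at most
$$1.44\,\alpha\eta\,G^2/6,\qquad 1.44\,\alpha\eta\cdot1.5R^2,\qquad 1.44\,\alpha\eta\cdot6G^2.$$
The triangle and Cauchy–Schwarz inequalities give 2).

For 3), let $w_t=x_t-z_t+\eta g_t$. The sequence $g_t-\varphi_{t-\tau}=r_{t-\tau}+\sum_{s=0}^{\tau-1}\Delta g_{t-s}$ has norm at most $4.8R$. By (11) and the orthogonality of the $\xi_t$,
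$$[\![w]\!]\le1.2\alpha m(G+3R)+4.8\eta R\le\eta(G/5+6R).$$
Expanding the update of $z$ gives
$$\frac{Z_{t+1}-Z_t}{2\alpha}+\mathbb E\langle g_t,x_t-x^*\rangle=-\eta\mathbb E\|g_t\|^2+\mathbb E\langle g_t,w_t\rangle+\frac\alpha2\mathbb E\big(\|g_t\|^2+\|\xi_t\|^2\big).$$
Multiply by $\theta^t$ and sum. Using $6GR\le G^2/5+45R^2$, the right side sums to at most $\eta(-G^2/2+46R^2)$. On the left,
$$\sum_{t=0}^T\theta^t\frac{Z_{t+1}-Z_t}{2\alpha}\ge\frac{\theta^TZ_{T+1}-Z_0}{2\alpha}-\frac\chi4[\![z-x^*]\!]^2.$$
Finally, $[\![x-z]\!]\le\eta(1.2G+6R)$ implies
$$\frac\chi4[\![z-x^*]\!]^2\le\frac\chi2[\![x-x^*]\!]^2+\chi\eta^2(1.44G^2+36R^2).$$
Together with (10), this proves 3). ∎

### C. Proof of Theorem 2

Restore the cluster indices. Let $b_t=g_t-\Phi(x_t)$ for $t\ge0$, and $b_{-1}=0$. Each central difference has error at most $L_{ii}\mu^i_t/2$, so
$$\|b_t\|^2\le\tfrac14\sum_in_i(L_{ii}\mu^i_t)^2.\tag{12}$$
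Define
$$S_G=\sum_i\eta^iG_i^2,\quad S_R=\sum_i\eta^iR_i^2,\quad D=\|x_0-x^*\|_\alpha^2,\quad B=[\![b]\!]^2/\chi.$$

Apply Theorem 1 to the pairs $(x_t,x_{t-1})$ for $t\ge1$, and to $(x_0,x^*)$ for $t=0$. With (10), Lemma 2-1) and $[\![\Delta b]\!]\le2.2[\![b]\!]$, we get
$$\begin{aligned}
S_R\le\frac1{20}\sum_i\frac{[\![\Delta g^i]\!]^2}{W_i}
&\le\frac1{10}\sum_iW_i\big([\![\Delta x^i]\!]^2+Z^i_0\big)+\frac B{22}\\
&\le0.0004S_G+0.36S_R+\frac D{1200}+\frac B{22}.
\end{aligned}$$
Hence $50S_R\le0.1S_G+0.1D+4B$.

Assumption 3 gives
$$\langle g_t,x_t-x^*\rangle\ge\frac\chi2\|x_t-x^*\|^2-\frac{\|b_t\|^2}{2\chi}.$$
Sum Lemma 2-3) over the clusters, add $3S_R$ to both sides, and use the last two estimates:
$$\frac{\theta^T}2\mathbb E\|z_{T+1}-x^*\|_\alpha^2+0.3S_G+3S_R\le0.6D+4.5B.$$
Lemma 2-2) now yields
$$\theta^T\mathbb E\|x_{T+1}-x^*\|_\alpha^2\le2\theta^T\mathbb E\|z_{T+1}-x^*\|_\alpha^2+30(S_G+S_R)\le60D+450B.$$
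Take $T=t-1$ and apply (10) and (12). The case $t=0$ is immediate. ∎

## V. Divergence Analysis

Every linear method amplifies some frequency when it is run along a monotone chain of players. We feed the amplified signal back to the start of the chain. The difficulty is that the degrees grow along the chain, so the signal must first be handed back to players of small degree. We do this at a low frequency, where the losses are small. The notation in this section is independent of Section IV.

### A. Auxiliary Analysis

Write $H(\zeta)=(\zeta-1)^{-1}+H_0(\zeta)$. The function $H_0$ has its poles in the open unit disc and vanishes at infinity, so its mean on the unit circle is zero. Also $\operatorname{Re}(e^{\mathrm i\omega}-1)^{-1}=-1/2$. Hence there is a compact interval $I_*\subset(0,2\pi)$ of positive length such that
$$\operatorname{Re}H(e^{\mathrm i\omega})\le-\tfrac13\ \text{ on }I_*.\tag{13}$$
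Moreover, $H(e^{\mathrm i\omega})=1/(\mathrm i\omega)+\mathcal O(1)$ as $\omega\to0$.

**Segments.** A *segment* consists of nonzero real vectors $v_1,\dots,v_m$ and unit vectors $e_{\rm in},e_{\rm out}$ in a common Euclidean space. Node $k$ carries a complex action $y_k$. For an input $w\in\mathbb C$, define
$$u_k=we_{\rm in}+\sum_{l<k}y_lv_l,\qquad F_k=\|v_k\|^2y_k+2v_k^\top u_k.$$
With $p=\sum_ky_kv_k$, the output is $o=e_{\rm out}^\top p$. Expanding $\|p\|^2$ shows that
$$\operatorname{Re}\sum_k\bar y_kF_k\ge\|p\|^2-2|w|\|p\|,\qquad|o|\le\|p\|.\tag{14}$$

Suppose $y_k=-hF_k$ for some $h\in\mathbb C$. Then
$$y_k=-\frac{2h\,v_k^\top u_k}{1+h\|v_k\|^2}.\tag{15}$$
Thus $u_{k+1}$ is obtained from $u_k$ by multiplying the component along $v_k$ by $\Theta(h\|v_k\|^2)$, where
$$\Theta(s)=\frac{1-s}{1+s}.$$
It follows that $o=T(h)w$ for a rational function $T$, called the *gain*.

A *band* is a compact interval $I\subset(0,2\pi)$ on which the denominators in (15) do not vanish for $h=H(e^{\mathrm i\omega})$. The *merit* of a segment with band $I$ is
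$$\frac{|I|}{40}\min_{\omega\in I}\big|T(H(e^{\mathrm i\omega}))\big|.$$

**Rings and games.** Arrange at least two segments cyclically, with inputs $w_{s+1}=\ell_s(o_s)$. Each link $\ell_s:\mathbb C\to\mathbb C$ is required to be $\frac12$-Lipschitz and to vanish at zero. Apply (14) to the difference of two configurations. Since $\sum_s\|p_s\|^2\ge\sum_s\|p_{s-1}\|\|p_s\|$, the resulting mapping $F$ is monotone.

Given $\delta>0$ and scales $\sigma_k>0$, set
$$y_k=\sigma_kx^k,\qquad\Phi^k(x)=\sigma_k\big(F_k(y)+\delta y_k\big),\qquad\alpha^k=\sigma_k^{-2}.\tag{16}$$
Treat the real and imaginary parts of each node as two one-agent clusters. Integrating each component of $\Phi$ in its own variable defines their costs. The game is strongly monotone with NE $0$, and $\|x\|_\alpha=\|y\|$. In the variables $y$, iteration (2) is the same method applied to $F+\delta I$ with unit step-sizes.

Each of the two players at node $k$ satisfies
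$$\alpha^kL_k\le\|v_k\|^2+\delta+4\|v_k\|\sum_l\|v_l\|\frac{\sigma_l}{\sigma_k},\tag{17}$$
where $l$ ranges over the other nodes on which $F_k$ depends. Let the *fan-in* $\nu_k$ count these nodes and $k$ itself. The two players have degree at most $2\nu_k-1$.

**Lemma 3.** Suppose the merits in a ring have product greater than one. For every sufficiently small $\delta>0$, the links can be chosen so that the method, started from a suitable internal state, has a nonzero solution
$$y_{k,t}=Y_k\rho^te^{\mathrm i\omega_st}\quad(k\text{ in segment }s),\qquad\rho>1.$$

*Proof:* Let $m_s=\lceil4\pi/|I_s|\rceil\le6\pi/|I_s|$. The interval $m_sI_s$ contains $I_{s+1}+2\pi j_s$ for some integer $j_s$. Hence $\omega\mapsto(\omega+2\pi j_s)/m_s$ maps $I_{s+1}$ into $I_s$. The composition around the ring has a fixed point. This gives $\omega_s\in I_s$ with $\omega_{s+1}\equiv m_s\omega_s\pmod{2\pi}$.

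Put $\zeta_s=\rho e^{\mathrm i\omega_s}$. Let $T_s$ be the gain of segment $s$ at $h=H(\zeta_s)/(1+\delta H(\zeta_s))$. For the input $A_s\zeta_s^t$, this segment has an exponential solution with output $T_sA_s\zeta_s^t$.

Since $12\pi<40$, we have $\prod_s|T_s|/(2m_s)>1$ at $(\rho,\delta)=(1,0)$. By continuity, this persists for $\rho>1$ close to one and small $\delta>0$. Choose links
$$\ell_s(re^{\mathrm i\psi})=c_sre^{\mathrm im_s\psi}\quad(r\ge0),\qquad|c_s|\le\frac1{2m_s},\qquad\prod_s|c_sT_s|=1.$$
Their Lipschitz constants are $m_s|c_s|\le\frac12$. Define positive amplitudes cyclically by $A_{s+1}=|c_sT_s|A_s$, and choose the argument of $c_s$ so that $\ell_s(T_sA_s)=A_{s+1}$. Then $\ell_s(T_sA_s\zeta_s^t)=A_{s+1}\zeta_{s+1}^t$ for every integer $t$, which closes the ring. ∎

A *cell* is a finite sequence of segments with bands. It is *admissible* if $\|v_k\|^2\le a(2\nu_k)/2$ at every node. Here the fan-ins are computed with the cell's input linked to the output of another copy of the cell.

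**Lemma 4.** If an admissible cell has merit product $q>1$, then some game satisfying Assumptions 2 and 3 and condition (3) has an exponentially divergent trajectory of (2). Its degrees are at most $2\max_k\nu_k$.

*Proof:* Let the cell have $K$ nodes, and put $a_0=\min_ka(2\nu_k)>0$.

*Closing the ring.* Place $Q$ copies of the cell in series. Close the ring with a return segment of $M=KQ$ nodes, given by
$$v_k=\sqrt{\beta/2}\,(e_k-e_{k-1}),\qquad e_{\rm in}=e_0,\qquad e_{\rm out}=e_M,\qquad 0<\beta\le1.$$
Its fan-ins do not exceed the largest fan-in of the cell. Each of its nodes transmits the factor $(1-\Theta(\beta h))/2$, so its gain is $(1+1/(\beta h))^{-M}$. On the band $[1/M,2/M]$ we have $|1/h|\le3/M$ for large $M$. The merit product of the ring is therefore at least
$$\frac{q^Qe^{-3/\beta}}{40KQ}.\tag{18}$$

*Meeting the step-size bounds.* Number the nodes in order. Take $\sigma_k=\lambda^k$ and $\sigma_{M+k}=\lambda^{M-k}$ for $1\le k\le M$, where $\lambda>1$. In (17), every ratio $\sigma_l/\sigma_k$ is at most $1/\lambda$ at a cell node, and at most $\lambda$ at a return node. So, for a constant $C$ depending only on the cell,
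$$\alpha^kL_k\le\begin{cases}a(2\nu_k)/2+\delta+C/\lambda&\text{at cell nodes},\\ \beta+\delta+C\lambda\sqrt\beta&\text{at return nodes}.\end{cases}$$
Choose the parameters in this order:

- $\lambda$ with $C/\lambda\le a_0/4$;
- $\beta$ with $\beta+C\lambda\sqrt\beta\le a_0/2$;
- $Q$ so large that (18) exceeds one;
- $\delta<a_0/4$ as in Lemma 3.

Then (3) holds strictly, even if every degree is increased by one.

*Starting the solution.* It remains to reach the internal state of Lemma 3 from the initialization in (2). Let $n_H$ be the order of a minimal realization of $H$. By controllability, each player can be driven from the zero state to its required state by $n_H$ prescribed gradient values.

Add one player with action $\xi$, gradient $\gamma\xi$ and step-size one, where $0<\gamma<a(1)$. The transform of its trajectory is
$$\frac{\xi_0\,\zeta}{(\zeta-1)(1+\gamma H(\zeta))}.$$
For small $\gamma$ and $\xi_0\ne0$, this has a unique dominant pole $\varrho\in(0,1)$, which is simple. Hence $\xi_t\sim c\varrho^t$ with $c\neq0$. We can therefore find $n_H$ consecutive times whose values are nonzero, isolated in the trajectory, and taken only once.

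Start the ring at zero, and add a smooth compactly supported term $\psi_k(\xi)$ to each $F_k$. Let it vanish at zero and at all other values of the trajectory $\xi_t$. At the selected values, choose it so that the total gradients equal the prescribed ones. The ring then rests until the selected times, is steered to the required state, and follows the divergent solution afterwards.

Finally, replace $\xi_0$ by $\Lambda\xi_0$ and $\psi_k$ by $\psi_k(\cdot/\Lambda)$. The ring's trajectory is unchanged, while the new Lipschitz constants tend to zero as $\Lambda\to\infty$. Strong monotonicity and (3) thus hold for large $\Lambda$. ∎

### B. Proof of Theorem 3

An *amplifier* is a one-dimensional segment with $v_k=b_k>0$ and $e_{\rm in}=e_{\rm out}=1$. Its gain is $\prod_k\Theta(hb_k^2)-1$. We have $\ln|\Theta(s)|=-2\operatorname{Re}s+\mathcal O(|s|^3)$ near zero. By (13), there is $\epsilon_*>0$ such that, whenever all $b_k^2\le\epsilon_*$, the merit on $I_*$ is at least
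$$\frac{|I_*|}{40}\Big(\exp\Big(\frac12\sum_kb_k^2\Big)-1\Big).\tag{19}$$

*Part 1.* Fix $\zeta$ with $|\zeta|>1$ such that $h=H(\zeta)$ has negative real part. Take a single amplifier with $K$ real actions, zero input, and
$$b_k^2=\min\{a(k)/2,\ 1/(2|h|)\}.$$
Player $k$ has degree $k$. By (17), the game (16) with $\sigma_k=\lambda^k$ satisfies (3) for large $\lambda$ and all small $\delta$.

Start from $y_0=e_1$. Uniform safety would bound $Y=\sum_ty_t\zeta^{-t}$ independently of $K$ and $\delta$. As $\delta\to0$, the first entry tends to
$$Y_1=\frac{\zeta}{(\zeta-1)(1+hb_1^2)},$$
and the other entries tend to the solution of (15) with $u_2=b_1Y_1\neq0$. Since $\operatorname{Re}h<0$, we have $|\Theta(hb_k^2)|\ge1$. Hence $|u_k|\ge|u_2|$ and $|Y_k|\ge|h|b_k|u_2|$ for $k\ge2$. But $\sum_kb_k^2=\infty$, so $\|Y\|\to\infty$ as $K\to\infty$. This is a contradiction.

*Part 2.* The hypothesis implies $a(d)>0$ for all $d$. Let $J$ be a large integer. Below, $c>0$ denotes constants independent of $J$. The cell has two segments.

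The first is an amplifier with $2^J$ nodes and $b_k^2=\min\{\epsilon_*,a(2k+2)/2\}$. The output of the cell will involve only one node, so $\nu_k=k+1$ and these nodes are admissible. The hypothesis gives
$$\sum_{k\le2^J}b_k^2\ge\sum_{k\le2^J}\frac8{(k+1)\ln(2k+2)}-\mathcal O(1)=8\ln J-\mathcal O(1).$$
By (19), the merit is at least $cJ^4$.

The second segment reduces the degree. It consists of groups $j=J-1,\dots,0$, in that order. Group $j$ has $2^j$ nodes, all with the vector
$$v=\frac{e_j-e_{j+1}}{J\,2^{(j+1)/2}}.$$
Set $e_{\rm in}=e_J$ and $e_{\rm out}=e_0$, so that only the last node enters the output.

A node in group $j$ depends only on its own group and the preceding one. For $j=J-1$, the amplifier takes the place of the preceding group. Its fan-in is thus at most $3\cdot2^j$. Since $\|v\|^2=2^{-j}J^{-2}$ and $a(6\cdot2^j)\ge c\,2^{-j}/J$, it is admissible for large $J$.

The gain of this segment is
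$$T(h)=\prod_{j=0}^{J-1}\vartheta_j(h/J^2),\qquad\vartheta_j(s)=\frac{1-\Theta(s/2^j)^{2^j}}2.$$
At $s_0=-\mathrm i\pi/2$,
$$|\vartheta_j(s_0)|=\sin\big(2^j\arctan(\pi/2^{j+1})\big).$$
These numbers are positive and equal $1-\mathcal O(4^{-j})$, so their infinite product is positive.

On the disc $|s-s_0|\le\frac12$, we have $|\Theta(s/m)|^2\le1+8/m$ for all $m\ge1$. The $\vartheta_j$ are therefore uniformly bounded there. By Cauchy's estimate, they are uniformly Lipschitz near $s_0$. On the band
$$I=\frac2{\pi J^2}\Big[1,\ 1+\frac1J\Big],$$
we have $H(e^{\mathrm i\omega})/J^2=s_0+\mathcal O(1/J)$. Each of the $J$ factors then differs from its value at $s_0$ by a relative error $\mathcal O(1/J)$. Hence $|T|\ge c$ on $I$, and the merit is at least $cJ^{-3}$.

The merit product of the cell is at least $cJ$, which exceeds one for large $J$. Lemma 4 applies.

*Part 3.* Fix $B_*$ with $|I_*|(e^{B_*/2}-1)>40$, and put $C_H=\max\{4,16B_*,8B_*/\epsilon_*\}$. Let the cell be one amplifier with $K=\lfloor d/4\rfloor\ge d/8$ nodes and $b_k^2=B_*/K$. Then $2\nu_k\le4K\le d$ and $b_k^2\le\min\{\epsilon_*,a(d)/2\}$. The cell is admissible, and its merit exceeds one by (19). Lemma 4 completes the proof. ∎

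## VI. Conclusions

Competing clusters can choose constant step-sizes from their own costs and sizes, and still converge linearly to the exact NE using only function values. For linear methods with rules of the form $a(d_i)/L_i$, summability of $a$ is, up to scaling, the exact condition for a game-independent stability bound.

If only boundedness is required, a factor $(\ln\ln d)^{1+\epsilon}$ still separates the safe profiles from the divergent ones. The converse does not cover adaptive step-sizes or methods with several gradient evaluations per update. We have not optimized the factor $n_i^3$ or the numerical constants.
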